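\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fnp}{\mathrm{FNP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}

\begin{document}

\title{Distribution-free Multiple Testing by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a result of \citet{AC} on sparse location models with asymptotically generalized Gaussian tails. Below a certain signal strength, no threshold does asymptotically better than rejecting nothing. Above it, the risk of the Benjamini--Hochberg method tends to zero, and so does that of the distribution-free Barber--Cand\`es method. We give a short, self-contained proof. The power of both methods follows from one deterministic counting inequality, by taking expectations. The lower bound follows from a second one, on the ranks of the false nulls. No empirical process theory or concentration inequality is used.
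\end{abstract}

\section{Introduction}

When many hypotheses are tested at once, the method of \citet{BH} (BH) is the usual way of limiting the proportion of false discoveries. It requires the null distribution of the test statistics. The method of \citet{BC} (BC) offers the same guarantee knowing only that this distribution is symmetric. \citet{AC} showed that, to first order, nothing is lost by knowing less: in a large class of sparse location models, both methods succeed down to the boundary at which every threshold fails.

Our contribution is a simpler proof of this result. It consists of three theorems, which we prove under the original hypotheses and number as in the original paper. The earlier proofs that we know of first locate the random threshold of each method with high probability. We remove that step. The number of missed false nulls is bounded, for every realization of the data, by an affine function of two counts, so that only the means of these counts are needed.

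\subsection{The risk}

We observe independent statistics $\bX=(X_1,\dots,X_n)$, a large $X_i$ being evidence against the $i$-th null hypothesis. The false nulls are indexed by a set $\F$ of size $m\ge1$. The false discovery and false non-discovery proportions of a set $\R$ of rejected indices are
\begin{equation}
\fdp(\R)=\frac{|\R\setminus\F|}{|\R|},\qquad \fnp(\R)=\frac{|\F\setminus\R|}{m},
\end{equation}
with $0/0=0$. For a procedure $\R=\R(\bX)$, their expectations are written $\fdr$ and $\fnr$, and the \emph{risk} is $\fdr+\fnr$.

\subsection{Threshold procedures}

Let $\R_t=\{i:X_i\ge t\}$. A threshold procedure rejects $\R_\tau$ for some $\tau$ computed from the data. At level $q>0$, the BH and BC methods both use a threshold of the form
\begin{equation}\label{tau}
\tau=\min\big\{t\in\T:\ \hat V(t)\le q|\R_t|\big\},\qquad \min\emptyset=\infty.
\end{equation}
Here $\T$ is a finite set containing every positive observation, and $\hat V$ is a nonnegative, nonincreasing function meant to estimate $|\R_t\setminus\F|$. Both may depend on the data. This common description of the two methods is standard; see, e.g., \citet{RRJW}. Our proof rests on the observation that
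\begin{equation}\label{count}
|\R_t\setminus\R_\tau|\le \hat V(t)/q\qquad\text{for all } t>0.
\end{equation}
In words, at most $\hat V(t)/q$ of the observations above $t$ escape rejection.

\subsection{The normal model}

Suppose that $X_i\sim\mathcal N(\mu,1)$ for $i\in\F$ and $X_i\sim\mathcal N(0,1)$ otherwise. In this model the three theorems read as follows.

\begin{cor}[\citealp{AC}]\label{cor:normal}
Let $m=\lfloor n^{1-\beta}\rfloor$ and $\mu=\sqrt{2r\log n}$, with $\beta\in(0,1)$ and $r>0$ fixed. When $r<\beta$, every threshold procedure has risk at least $1-o(1)$. When $r>\beta$, the BH and BC methods, run for instance at level $q=1/\log n$, have risk $o(1)$.
\end{cor}

The inequalities that we use to prove the theorems are accurate enough to describe the transition between these two regimes as well. Let $\bar\Phi$ be the standard normal survival function.

\begin{cor}\label{cor:sharp}
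Suppose that $a=\sqrt{2\log(n/m)}\to\infty$ and $\mu=a+b$, with $b\in\mathbb R$ fixed. Let $q\to0$ with $\log(1/q)=o(a)$. Then every threshold procedure has risk at least $\bar\Phi(b)-o(1)$, and the risk of the BH method tends to $\bar\Phi(b)$. So does the risk of the BC method if $qm\to\infty$.
\end{cor}

\begin{rem}
The limit $\bar\Phi(b)$ is due to \citet{ACR}. They work with two-sided alternatives, prove a minimax lower bound over all procedures, and show that the BH method and an empirical Bayes method attain it.
\end{rem}

\subsection{Earlier proofs}

For the upper bounds, \citet{AC} expand the empirical survival function by means of a theorem of \citet{Eicker} on the standardized empirical process.\footnote{We refer to the arXiv version of April 2016 unless stated otherwise.} They deduce, separately for BH and BC, that $\tau$ lies below a deterministic $t$ with probability tending to one. \citet{RRJW} make such a comparison non-asymptotic using concentration bounds. They obtain optimal rates, which we do not pursue, under tail assumptions more restrictive than those made here.

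We owe to these papers the idea of comparing with a fixed threshold. Since the comparison involves a single $t$, Eicker's theorem could be traded for Chebyshev's inequality. One would still have to control $|\R_t|$ and $\hat V(t)$ in probability, locate $\tau$, and then pass to the FNP. Inequality \eqref{count}, which we have not seen used for this purpose, replaces these steps for both methods at once.

For the lower bound, \citet{AC} go through four regimes of thresholds. A shorter known argument splits the thresholds at one cutoff, bounds the FDP on one side and the FNP on the other, and applies a concentration inequality to the counts at the cutoff. It is used for normal noise by \citet{CR} and, as we recall, in the journal version of \citet{AC}. Another approach, through order statistics, is developed by \citet{RJW}. Our argument needs no cutoff and no concentration, although the saving is smaller here than for the upper bounds.

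Finally, \citet{AC} quote the fact that both methods control the FDR. We include short leave-one-out proofs, so that no cited result is needed anywhere.

\subsection{Content}

Section~\ref{sec:model} introduces the model and states the lower bound. Sections~\ref{sec:BH} and~\ref{sec:BC} state the results for the BH and BC methods. Everything is proved in Section~\ref{sec:proofs}.

\section{The AGG model}\label{sec:model}

\subsection{The oracle risk}

The benchmark is an oracle that sees both $\bX$ and $\F$ before choosing its threshold. Its risk,
\begin{equation}
\mathrm{risk}_o=\E\Big[\min_{t\in\mathbb R}\big(\fdp(\R_t)+\fnp(\R_t)\big)\Big],
\end{equation}
is a lower bound on the risk of every threshold procedure.

\subsection{Location models with generalized Gaussian tails}

Let $Y,Y_1,\dots,Y_n$ be IID with continuous survival function $\Psi(y)=\P(Y\ge y)$, and let
\begin{equation}\label{model}
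X_i=Y_i+\mu\,\IND{i\in\F},\qquad \mu>0.
\end{equation}
We treat $\F$ as fixed. Our bounds depend on $\F$ only through $m$, so they also hold when $\F$ is drawn uniformly among the sets of size $m$, as in \citet{AC}.

\begin{Def}
We call $\Psi$ asymptotically generalized Gaussian (AGG) with exponent $\gamma>0$ when $\log\Psi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$.
\end{Def}

The \emph{AGG model} is \eqref{model} with such a $\Psi$ and with the calibration of \citet{DJ},
\begin{equation}\label{param}
m=\lfloor n^{1-\beta}\rfloor,\qquad \mu=(\gamma r\log n)^{1/\gamma},\qquad \beta\in(0,1)\text{ and } r>0\text{ fixed}.
\end{equation}
For fixed $y$ we have $(\mu+y)^\gamma/\gamma\sim r\log n$, and therefore
\begin{equation}\label{tail}
\frac{n\Psi(\mu+y)}{m}=n^{\beta-r+o(1)}\qquad\text{for each fixed } y\in\mathbb R.
\end{equation}
The tail assumption is used only through \eqref{tail}.

\begin{thm}\label{thm:lower}
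In the AGG model with $r<\beta$, we have $\liminf_{n\to\infty}\mathrm{risk}_o\ge1$.
\end{thm}

\begin{rem}
\citet{AC} state this theorem and the next two for $\gamma\ge1$. Here any $\gamma>0$ is allowed.
\end{rem}

\section{The risk of the BH method}\label{sec:BH}

Let $P_i=\Psi(X_i)$. The BH method rejects the $\iota$ hypotheses with the smallest P-values, where
\begin{equation}\label{iota}
\iota=\max\big\{k\in\{0,\dots,n\}:\ \#\{j:P_j\le qk/n\}\ge k\big\}.
\end{equation}
If $t$ is an observation and $k=|\R_t|$, then $\Psi(t)$ is the $k$-th smallest P-value. The method is therefore \eqref{tau} with
\begin{equation}
\T=\{X_1,\dots,X_n\},\qquad \hat V(t)=n\Psi(t).
\end{equation}
The level $q=q_n$ may vary with $n$, subject to
\begin{equation}\label{q}
n^{\varepsilon}q\to\infty\qquad\text{for every fixed }\varepsilon>0.
\end{equation}

\begin{thm}\label{thm:BH}
In the AGG model with $r>\beta$, and under \eqref{q}, the BH method has $\fnr\to0$, and hence $\fnp\to0$ in probability. If moreover $q\to0$, its risk tends to $0$.
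\end{thm}

\section{The risk of the BC method}\label{sec:BC}

The BC method estimates the number of true nulls above $t$ from the number of observations below $-t$. It is \eqref{tau} with
\begin{equation}
\T=\{|X_1|,\dots,|X_n|\},\qquad \hat V(t)=1+N_t,\qquad N_t=\#\{i:X_i\le-t\}.
\end{equation}
The usual definition has $1\vee|\R_t|$ in place of $|\R_t|$ in \eqref{tau}. This only affects thresholds at which nothing is rejected, so the rejection set is the same.

\begin{thm}\label{thm:BC}
If the null distribution is symmetric about $0$, then Theorem~\ref{thm:BH} also holds for the BC method.
\end{thm}

\begin{rem}
The proof that $\fnr\to0$ involves only the marginal distributions of the $X_i$. That part of Theorems~\ref{thm:BH} and~\ref{thm:BC} thus holds under arbitrary dependence. In these two theorems, independence is used only to control the FDR.
\end{rem}

\section{Proofs}\label{sec:proofs}

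\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K_i=\#\{j:X_j\ge X_i\}$ be the rank of $X_i$. If $i\in\R_t$, then $|\R_t|\ge K_i$. Hence, for all $t$ simultaneously,
\begin{equation}\label{rank}
\fdp(\R_t)+\fnp(\R_t)\ \ge\ 1-\frac{|\R_t\cap\F|}{m\vee|\R_t|}\ \ge\ 1-\sum_{i\in\F}\frac1{m\vee K_i},
\end{equation}
the middle expression being equal to one of $\fdp(\R_t)$ and $\fnp(\R_t)$.

Given $X_i$, the events $\{X_j\ge X_i\}$, $j\ne i$, are independent, and each has probability at least $P_i=\Psi(X_i)$. Writing a reciprocal as an integral, as in \citet{CS}, we get
\[
\E\Big[\frac1{K_i}\,\Big|\,X_i\Big]=\int_0^1\E\big[u^{K_i-1}\,\big|\,X_i\big]\,du\le\int_0^1(1-P_i+P_iu)^{n-1}\,du\le\frac1{nP_i},
\]
with $1/0=\infty$. The $i$-th summand in \eqref{rank} thus has conditional mean at most $\frac1m\wedge\frac1{nP_i}$, so that
\begin{equation}\label{lower}
\mathrm{risk}_o\ \ge\ 1-\E\Big[1\wedge\frac{m}{n\Psi(\mu+Y)}\Big].
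\end{equation}
When $r<\beta$, the expectation tends to $0$ by \eqref{tail} and dominated convergence. \qed

\subsection{Proof of Theorems~\ref{thm:BH} and~\ref{thm:BC}}

\begin{lem}\label{lem:count}
Every threshold of the form \eqref{tau} satisfies \eqref{count}.
\end{lem}

\begin{proof}
Suppose that $\R_t\setminus\R_\tau$ is not empty, and let $x$ be the smallest observation in $[t,\infty)$. Then $x\in\T$ and $x<\tau$, so $x$ fails the condition in \eqref{tau}. Hence $q|\R_t|=q|\R_x|<\hat V(x)\le\hat V(t)$.
\end{proof}

A false null that is not rejected belongs to $\F\setminus\R_t$ or to $\R_t\setminus\R_\tau$. By the lemma, for every $t>0$,
\[
\fnp(\R_\tau)\le\fnp(\R_t)+\frac{\hat V(t)}{qm}.
\]
Both methods have $\E\hat V(t)\le1+n\Psi(t)$. For BC, this is because $\P(X_i\le-t)\le\P(Y\le-t)=\Psi(t)$ by symmetry. Taking expectations,
\begin{equation}\label{upper}
\fnr\ \le\ \P(Y<t-\mu)+\frac{1+n\Psi(t)}{qm},
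\end{equation}
where the $1$ in the numerator can be dropped for BH.

Fix $c>0$ and take $t=\mu-c$, which is positive for large $n$. By \eqref{tail}, the last term in \eqref{upper} equals $(n^{\beta-1+o(1)}+n^{\beta-r+o(1)})/q$. It tends to $0$ by \eqref{q}, since $\beta<1\wedge r$. Thus $\limsup\fnr\le\P(Y<-c)$, and letting $c\to\infty$ gives $\fnr\to0$. The claims about the risk follow because $\fdr\le q$, as we verify next. \qed

\subsection{Control of the FDR}

The following lemma is due to \citet{BH} and \citet{BC}. For BH we reproduce the classical leave-one-out proof \citep{BY,FZ}. For BC we give a condensed variant of the leave-one-out proof of \citet{BCS}.

\begin{lem}\label{lem:fdr}
In the model \eqref{model}, the BH method has $\fdr\le q$. So does the BC method if the null distribution is symmetric about $0$.
\end{lem}

\begin{proof}
\emph{The BH method.} Let $\iota_i\ge1$ be the value of \eqref{iota} when $P_i$ is replaced by $0$. If $i$ is rejected, then $P_i\le q\iota/n$, so the replacement changes none of the counts in \eqref{iota} with $k\ge\iota$, and $\iota_i=\iota$. For $i\notin\F$, the variable $P_i$ is uniform and independent of $\iota_i$. Therefore
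\[
\fdr\le\sum_{i\notin\F}\E\Big[\frac{\IND{P_i\le q\iota_i/n}}{\iota_i}\Big]\le\sum_{i\notin\F}\frac qn\le q.
\]

\emph{The BC method.} Let $\bX^i$ be $\bX$ with the sign of $X_i$ reversed. For $i\notin\F$ it has the same law as $\bX$, so that
\begin{equation}\label{flip}
\fdr=\E\sum_{i\notin\F}\frac{\IND{i\in\R(\bX^i)}}{|\R(\bX^i)|}.
\end{equation}
The set $\T$ is unchanged by the reversal, and almost surely does not contain $0$. With $N_t$ and $\R_t$ computed from $\bX$, let
\[
\sigma=\min\big\{t\in\T:\ N_t\le q(1+|\R_t|)\big\}.
\]
Suppose that $i\in\R(\bX^i)$, meaning that the BC threshold of $\bX^i$ is at most $-X_i$. For $0<t\le-X_i$, the reversal lowers $N_t$ by one and raises $|\R_t|$ by one, so the BC condition for $\bX^i$ is exactly the condition defining $\sigma$. The threshold of $\bX^i$ is therefore $\sigma$, which gives $X_i\le-\sigma$ and $|\R(\bX^i)|=1+|\R_\sigma|$. Hence the sum in \eqref{flip}, if not zero, is at most $N_\sigma/(1+|\R_\sigma|)\le q$.
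\end{proof}

\subsection{Proof of the corollaries}

Corollary~\ref{cor:normal} is the case $\Psi=\bar\Phi$, $\gamma=2$ of the theorems.

For Corollary~\ref{cor:sharp}, note that \eqref{lower} and \eqref{upper} were derived without using \eqref{param}. Since $\log\bar\Phi(x)=-x^2/2+O(\log x)$ as $x\to\infty$,
\[
\frac nm\bar\Phi(a+z)=\exp\big(-az+O(\log a)\big)\qquad\text{for each fixed } z\in\mathbb R.
\]
The variable inside the expectation in \eqref{lower} therefore tends to $0$ on the event $\{Y<-b\}$, and so $\liminf\mathrm{risk}_o\ge\P(Y<-b)=\bar\Phi(b)$. In \eqref{upper}, take $t=a+z$ with $z>0$ fixed. The last term tends to $0$ under the stated conditions on $q$. With Lemma~\ref{lem:fdr}, the risk of either method is then at most $\P(Y<z-b)+o(1)$. It remains to let $z\downarrow0$. \qed

\end{document}
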